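\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\SF}{\textsc{Separating Subfamily}}

\title{Tight Approximation Thresholds for the Separating Subfamily\\
and for Test Cover with Twins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \SF{} problem, introduced by Szyfelbein as a tool for building decision
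trees, asks for the cheapest family of tests that cuts $n$ hypotheses into
pieces of size at most $fn$. An $(\alpha,\beta)$-approximation pays at most
$\alpha$ times the optimum and leaves pieces of size at most $\beta fn$. We ask
at what rate $\beta$ can be traded for $\alpha$. For constant parameters the
answer is exact: assuming $\mathrm{P}\ne\mathrm{NP}$, a polynomial-time
algorithm exists if and only if $\beta\ge 1+(1/f-1)e^{-\alpha}$. When $\alpha$
grows, a greedy algorithm follows the same curve up to lower-order terms.

If every test has at most $q$ responses and the pieces are small, the trade-off
has a jump at $\beta=q$. In particular, the threshold $\ln n$ of the classical
\textsc{Test Cover} problem drops to $\frac12\ln n$ once each hypothesis may
keep one unseparated twin. Allowing $n^{o(1)}$ twins lowers it no further. We
determine the leading constant for all polynomial scales of the two piece sizes.
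The algorithms are deterministic and allow arbitrary costs, while the lower
bounds use unit costs.
\end{abstract}

\section{Introduction}

Choosing a cheap set of tests that tells objects apart is a basic task in
diagnosis and in learning. We are given $n$ hypotheses and $m$ tests, where a
test is a partition of the hypotheses and has a cost. A family of tests cuts the
hypotheses into pieces, each consisting of hypotheses that the family cannot
distinguish. The \SF{} problem asks for the cheapest family whose pieces have
size at most $fn$. Szyfelbein~\cite{Szy} introduced it as the greedy step of an
algorithm for the \textsc{Optimal Decision Tree}. By covering pairs of
hypotheses, that work obtains pieces of size $\sqrt{f+(1-f)/e}\cdot n$ at no
more than the optimal cost. For $f=1/2$ this is a $(1,1.66)$-approximation. It
also excludes, for $f=1/2$, the guarantees $(1,1+1/e-\epsilon)$ and
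$((1-\epsilon)\ln n,1)$.

Each of these results keeps one of the two criteria exact. We ask what happens
between them: \emph{how much cost does one save by tolerating larger pieces?}

Our first answer is that $\alpha$ times the optimal cost buys pieces of size
\[
  \bigl(f+(1-f)e^{-\alpha}\bigr)\cdot n,
\]
and no smaller constant fraction of $n$, for all constants $f$ and $\alpha\ge1$.
For $\alpha=1$ this removes the square root from the guarantee of~\cite{Szy} and
closes the gap left there. The difficulty is that several pieces may have to be
cut at once, and that they change during the algorithm. We show that after
guessing a few tests the large pieces no longer branch. The rest is a single
covering problem.

Our second answer is that this curve can be beaten when the tests have a bounded
number $q$ of responses. Let the required piece size be $s=\lfloor n^a\rfloor$
with $0\le a<1$, and let $\beta$ be a constant. Unless $\mathrm{P}=\mathrm{NP}$,
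the threshold for $\alpha/\ln n$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\beta=1$ & $1<\beta<q$ & $\beta\ge q$\\
\midrule
unrestricted tests & $1$ & $1-a$ & $1-a$\\
at most $q$ responses & $1$ & $1-a$ & $\min\{1-a,\ 1/2\}$\\
\bottomrule
\end{tabular}
\end{center}
The idea behind the jump is that an optimal family must attack each piece larger
than $qs$ twice. This has a different meaning at each of three scales. A piece
slightly larger than $qs$ cannot be finished by one test. In a medium piece,
most pairs are separated twice. In a very large piece, most hypotheses are split
off twice. We build one potential that captures all three effects, so that a
greedy algorithm decreases it at almost twice the usual rate.

\subsection{Related Work}

\paragraph*{Test Cover}
For binary tests and $f=1/n$ the problem is known as \textsc{Test Cover} or
\textsc{Test Set}. Covering pairs gives a ratio of about
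$2\ln n$~\cite{MS,DeB}. Berman, DasGupta and Kao~\cite{BDK} obtained $1+\ln n$
with an entropy potential, and the leading constant is optimal under standard
assumptions~\cite{DeB,BDK}. Theorem~\ref{thm:entropy} extends their idea to all
piece sizes by truncating the entropy. Cui~\cite{Cui} improved the analysis of
the pair-covering algorithm by observing that most pairs are separated more than
once, which is the effect we use at the medium scale. Our reductions use copies
of a \textsc{Set Cover} instance together with a few binary address tests, as in
the known reductions for \textsc{Test Cover}~\cite{MS,DeB,BDK}. We know of no
earlier result on the ratio that can be achieved when twins are allowed.

\paragraph*{Set Cover and Submodularity}
The threshold for \textsc{Set Cover} is $\ln n$~\cite{Fei,DS}. The \SF{} is a
submodular covering problem with one constraint per hypothesis, so Wolsey's
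theorem~\cite{Wol} gives a ratio of $1+2\ln n$ for $\beta=1$. Under a strict
budget, the minimum of many submodular functions cannot be approximated in
general~\cite{KMGG}. The second guess in Theorem~\ref{thm:exact} is the partial
enumeration of Khuller, Moss and Naor~\cite{KMN} and Sviridenko~\cite{Svi}.

\paragraph*{Optimal Decision Tree}
Treating the minority responses of a test as a set to be used in a cover is a
standard step in decision tree algorithms~\cite{GNR,LLM}. Li, Liang and
Mussmann~\cite{LLM} analyze balanced and unbalanced splits separately, and we
make the same distinction in Lemma~\ref{lem:twice}.

\section{Problem Setup}

Let $\cH$ be a set of $n$ hypotheses and $\cT$ a set of $m$ \emph{tests} with
positive integer costs $c(t)$. A test is a partition of $\cH$, and its parts are
its \emph{responses}. For $\cF\subseteq\cT$, let $\cP_\cF$ be the common
refinement of the tests in $\cF$. Its members are the \emph{pieces} of $\cF$. As
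in~\cite{Szy}, the pieces of $\cT$ are assumed to be singletons.

We specify sizes by integers $1\le s\le g<n$, which are part of the input. Let
$\cF^*$ be a cheapest family whose pieces have size at most $s$, and let
$\OPT=c(\cF^*)$. A set is \emph{large} if it has more than $g$ elements. An
algorithm has \emph{ratio} $\alpha$ if it returns a family with no large piece
and cost at most $\alpha\cdot\OPT$. An $(\alpha,\beta)$-approximation
corresponds to $s=\lfloor fn\rfloor$ and $g=\lfloor\beta fn\rfloor$. Put
\[
  \Lambda=\ln\frac{n-s}{g+1-s},
  \qquad\text{and note that}\qquad
  \frac{n}{g+1}\le e^{\Lambda}.
\]
We write $x^+=\max\{x,0\}$. For a function $\varphi$ with $\varphi(0)=0$, the
\emph{gain} of a test $t$ on a set $P\subseteq\cH$ is
\[
  \Delta_t(P)=\varphi(|P|)-\sum_{R\in t}\varphi(|P\cap R|).
\]

We use the usual analysis of greedy covering in the following form. Let
$\Psi\ge0$ be a non-increasing function on subfamilies of $\cT$. An
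\emph{$\eta$-greedy step} adds a test whose decrease of $\Psi$ per unit cost is
within a factor $1+\eta$ of the best one. The slack $\eta$ lets us evaluate our
potentials with polynomially many bits.

\begin{lemma}\label{lem:greedy}
Let $\rho>0$, and suppose that
$\sum_{t\in\cF^*}\bigl(\Psi(\cF)-\Psi(\cF\cup\{t\})\bigr)\ge\rho\,\Psi(\cF)$ for
every $\cF$. Let $M\ge\theta>0$ and $\Psi(\emptyset)\le M$. If we start from
$\emptyset$ and make $\eta$-greedy steps only while $\Psi\ge\theta$, then their
total cost is at most $\frac{1+\eta}{\rho}\bigl(1+\ln\frac M\theta\bigr)\OPT$.
\end{lemma}
\begin{proof}
Let $L=(1+\eta)\OPT/\rho$. By averaging over $\cF^*$, a step of cost $c$
decreases $\Psi$ by at least $c\Psi/L$. Hence $c\le L$, and the step multiplies
$\Psi$ by at most $e^{-c/L}$. The steps before the last one therefore cost at
most $L\ln(M/\theta)$ in total.
\end{proof}

Our lower bounds rely on one external result.

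\begin{theorem}[{Dinur and Steurer~\cite[Corollary 1.5]{DS}}]\label{thm:ds}
Let $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
approximates unit-cost \textsc{Set Cover} on $N$ elements within
$(1-\epsilon)\ln N$ for all large $N$.
\end{theorem}

\section{The Algorithms for Arbitrary Tests}\label{sec:general}

We begin with an algorithm that attains the ratio $\max\{1,\Lambda\}$ with no
loss. Its running time is polynomial when $\Lambda$ is bounded.

\begin{theorem}\label{thm:exact}
Let $\alpha=\max\{1,\Lambda\}$. The \SF{} has an algorithm with ratio $\alpha$
whose running time is $m^{O(e^\alpha)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Let $r=\lceil e^\alpha\rceil$. Given a family $\cF_0$, call a test $t$
\emph{tame} if, for each large piece $P$ of $\cF_0$, exactly one of the sets
$P\cap R$ with $R\in t$ is large. Denote this set by $P_t$. A test $t\in\cF_0$
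is tame, with $P_t=P$. For a family $\cF$ of tame tests, define
\[
  E(\cF)=\sum_{P\in\cP_{\cF_0}\text{ large}}
  \Bigl(\Bigl|P\cap\bigcap_{t\in\cF}P_t\Bigr|-s\Bigr)^+ .
\]
If $C$ is the current intersection inside $P$, then adding $t$ decreases the
term of $P$ by $\min\{|C\setminus P_t|,(|C|-s)^+\}$. So the decrease of $E$
caused by a test is nonnegative, and it can only shrink as $\cF$ grows. Also
$E(\emptyset)\le n-s$. The algorithm is as follows:
\begin{enumerate}
\item Guess a family $\cF_0$ of at most $2r$ tests, and a family $\cY$ of at
most $r$ tame tests. Let $a=E(\emptyset)-E(\cY)$.
\item Keep only the tame tests $t$ with $E(\cY)-E(\cY\cup\{t\})\le a/r$.
\item Start from $\cF=\cY$. While $E(\cF)>g-s$, add the kept test with the
largest decrease of $E$ per unit cost. Abandon the guess if no kept test
decreases $E$.
\item Return the cheapest family $\cF_0\cup\cF$ over all completed guesses.
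\end{enumerate}
A large piece of $\cF_0\cup\cF$ would lie in a large piece $P$ of $\cF_0$ and in
$P_t$ for every $t\in\cF$. Its size would then be at most $s+E(\cF)\le g$. Thus
the output is feasible. It remains to exhibit a good guess.

\begin{lemma}\label{lem:tame}
There is $\cF_0\subseteq\cF^*$ with $|\cF_0|\le2r$ for which all tests of
$\cF^*$ are tame.
\end{lemma}
\begin{proof}
Start from $\cF_0=\emptyset$, and add a test of $\cF^*$ that is not tame as long
as there is one. Give each large piece $P$ the positive value
$2\lfloor|P|/(g+1)\rfloor-1$. Suppose a test leaves $j$ large sets inside $P$.
Their total value is $0$ if $j=0$, and at most $2\lfloor|P|/(g+1)\rfloor-j$
otherwise. So the value never increases, and it decreases if $j\ne1$. Each added
test therefore decreases the total value, which is initially less than $2r$.
\end{proof}

Take this $\cF_0$. The set $P\cap\bigcap_{t\in\cF^*}P_t$ lies inside one piece
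of $\cF^*$, so $E(\cF^*)=0$. If $|\cF^*|\le r$, the guess $\cY=\cF^*$ gives cost
$\OPT$. Otherwise, form $\cY$ by choosing $r$ times a new test of $\cF^*$ with
the largest decrease of $E$. At $\cY$, the decrease caused by any test of
$\cF^*$ is at most each of these $r$ decreases, and hence at most $a/r$. So
Step~2 keeps all of $\cF^*$.

Let $B=c(\cF^*\setminus(\cF_0\cup\cY))$. The tests counted in $B$ together bring
$E(\cF)$ to zero for every $\cF\supseteq\cY$. Hence the guess is not abandoned,
and a test of cost $c$ added in Step~3 multiplies $E$ by at most
$1-c/B\le e^{-c/B}$. Suppose that Step~3 spends more than $\alpha B$. Then the
final value of $E$ is less than $e^{-\alpha}E(\cY)$. The last test decreased $E$
by at most $a/r\le e^{-\alpha}a$, so just before it was added we had
\[
  E<e^{-\alpha}\bigl(E(\cY)+a\bigr)=e^{-\alpha}E(\emptyset)
  \le e^{-\Lambda}(n-s)=g+1-s .
\]
Since $E$ is an integer, the loop would have stopped already, a contradiction.
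The total cost is thus at most $c(\cF_0\cup\cY)+\alpha B\le\alpha\cdot\OPT$.
\end{proof}

When $\Lambda$ is large, we can avoid guessing at the price of a lower-order
term.

\begin{theorem}\label{thm:entropy}
The \SF{} has a polynomial-time algorithm with ratio $\Lambda+\ln(1+\Lambda)+2$.
\end{theorem}
\begin{proof}
Let $\ell(x)=(\ln(x/s))^+$ and $\varphi(x)=x\,\ell(x)$, with $\ell(0)=0$. Let
$\Psi(\cF)=\sum_{P\in\cP_\cF}\varphi(|P|)$. The algorithm makes $\eta$-greedy
steps while a large piece exists, where $1/\eta=1+\Lambda+\ln(1+\Lambda)$. The
next lemma shows that truncating the entropy at $s$ preserves diminishing
returns.

\begin{lemma}\label{lem:entropy}
If $Q_1,\dots,Q_j$ partition $P$, then $\sum_i\Delta_t(Q_i)\le\Delta_t(P)$ for
every test $t$.
\end{lemma}
\begin{proof}
Write $\Delta_t(Q)=\sum_{R\in t}|Q\cap R|\bigl(\ell(|Q|)-\ell(|Q\cap R|)\bigr)$.
We compare the terms of a fixed response $R$. Let $y=|P\cap R|$ and
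$y_i=|Q_i\cap R|$. If $y\le s$, the term for $P$ is $y\,\ell(|P|)$, and the term
for $Q_i$ is at most $y_i\,\ell(|P|)$. If $y>s$, the term for $P$ is
$y\ln(|P|/y)$. By concavity of the logarithm, the terms for the sets $Q_i$ then
sum to at most
\[
  \sum_{i:\,y_i>0}y_i\ln\frac{|Q_i|}{y_i}\le y\ln\frac{|P|}{y}.\qedhere
\]
\end{proof}

Apply the tests of $\cF^*$ to a piece $P$ one after another. This takes its
potential from $\varphi(|P|)$ to $0$, and by Lemma~\ref{lem:entropy} the test
$t$ contributes at most $\Delta_t(P)$. Summing over the pieces shows that
Lemma~\ref{lem:greedy} applies with $\rho=1$, $M=\varphi(n)$ and
$\theta=\varphi(g+1)$.

For $x>s$ we have $\varphi(x)=(x-s)\,\psi(\ln(x/s))$, where
$\psi(z)=z+z/(e^z-1)$. Here $\psi\ge1$ and $\psi(z)-z$ is decreasing. So
$\psi(z')/\psi(z)\le1+z'-z$ for $z'\ge z$, which gives
\[
  \frac{\varphi(n)}{\varphi(g+1)}
  \le e^\Lambda\Bigl(1+\ln\frac n{g+1}\Bigr)\le e^\Lambda(1+\Lambda).
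\]
The ratio is therefore at most
$(1+\eta)(1+\Lambda+\ln(1+\Lambda))=\Lambda+\ln(1+\Lambda)+2$.
\end{proof}

\section{Finding a Cheaper Subfamily for Tests with Few Responses}

In this section we prove the upper bound responsible for the jump at $\beta=q$.

\begin{theorem}\label{thm:half}
Fix an integer $q\ge2$ and $\epsilon>0$. On instances with $g\ge qs$ in which
every test has at most $q$ responses, the \SF{} has a polynomial-time algorithm
with ratio
\[
  \Bigl(\frac12+\epsilon\Bigr)\Bigl(\ln\frac{ns}{g}+\ln\ln n\Bigr)
  +O_{q,\epsilon}(1).
\]
\end{theorem}
\begin{proof}
It suffices to obtain the factor $\frac12+O(\epsilon)$ when $1/\epsilon\ge10$ is
an integer. Set
\[
  \delta=\epsilon^{1/\epsilon},\qquad
  b=\lceil 2/(\epsilon\delta)\rceil,\qquad A=q^b/\epsilon,
\]
and choose an integer $d\ge1$ with $(1-\delta)^d\le\epsilon$. These constants
depend only on $q$ and $\epsilon$.

We first define a potential suited to an optimal family of at most $k$ tests.
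Let $X_1=Ag$ and $X_2=A\max\{g,ks\}$, and put
\[
  w_k(x)=\min\Bigl\{\Bigl(\frac x{X_1}\Bigr)^{d},\ \frac x{X_1},\
  \frac{X_2}{X_1}\Bigl(\frac x{X_2}\Bigr)^{\epsilon}\Bigr\},
  \qquad
  \varphi_k(x)=\begin{cases}(x-qs)\,w_k(x)&\text{if }x>g,\\
  0&\text{if }x\le g.\end{cases}
\]
The three terms attain the minimum on $(0,X_1]$, on $(X_1,X_2]$ and on
$(X_2,\infty)$, respectively. Let $\gamma(x)$ equal $d$, $1$ and $\epsilon$ on
these ranges. Each term is an upper bound on $w_k$ everywhere, so
\begin{equation}\label{eq:w}
  w_k(y)\le(y/x)^{\gamma(x)}\,w_k(x)\qquad\text{for }0\le y\le x.
\end{equation}

\begin{lemma}\label{lem:twice}
All gains with respect to $\varphi_k$ are nonnegative. If a family $\cF$ of at
most $k$ tests cuts a set $P$ into sets of size at most $s$, then
\[
  \sum_{t\in\cF}\Delta_t(P)\ge(2-5\epsilon)\,\varphi_k(|P|).
\]
\end{lemma}
\begin{proof}
Let $x=|P|$. If $x\le g$, all quantities vanish, so assume $x>g$ and write
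$\gamma=\gamma(x)$. For a test $t$, fix a largest set $P\cap R$ with $R\in t$,
and call the rest of $P$ the \emph{fringe} of $t$. Let the fringe have $p_tx$
elements, and put
\[
  p_t'=\min\Bigl\{1,\frac{p_tx}{x-qs}\Bigr\}\ge p_t,
  \qquad \sigma_t=\frac{\Delta_t(P)}{\varphi_k(x)}.
\]
For $y\le x$ we have $(y-qs)^+\le(y/x)(x-qs)$. With~\eqref{eq:w}, this gives
$\varphi_k(y)\le(y/x)^{1+\gamma}\varphi_k(x)$. Every set $P\cap R$ has size at
most $(1-p_t)x$, and these sizes sum to $x$. Hence
\begin{equation}\label{eq:all}
  \sigma_t\ge1-(1-p_t)^\gamma\ge0 .
\end{equation}

Call $t$ \emph{light} if $p_t\le\delta$, and \emph{heavy} otherwise. Let $t$ be
light. Since $((1-p_t)x-qs)^+=(1-p_t')(x-qs)$, the largest set has potential at
most $(1-p_t')(1-p_t)^\gamma\varphi_k(x)$. Every other set $P\cap R$ has some
size $y\le\delta x$, so $w_k(y)\le\delta^\epsilon w_k(x)=\epsilon w_k(x)$. The
values $(y-qs)^+$ of these other sets sum to at most
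$\min\{p_tx,x-qs\}=p_t'(x-qs)$. Therefore
\begin{equation}\label{eq:light}
  \sigma_t\ge1-(1-p_t')(1-p_t)^\gamma-\epsilon p_t'\ge(1-\epsilon)p_t'
  \qquad\text{for light }t.
\end{equation}

Let $\cF$ contain $j$ heavy tests. Let $n_0$ and $n_1$ be the numbers of
elements of $P$ that lie in the fringe of no light test of $\cF$, and of exactly
one light test of $\cF$, respectively. At most $s$ elements of $P$ share any
given list of responses to $\cF$. Counting the possible lists gives
\begin{equation}\label{eq:count}
  n_0\le q^js,\qquad n_1\le kq^{j+1}s .
\end{equation}
Below, sums of $p_t$ and $p_t'$ range over the light tests of $\cF$.

Suppose first that $x\le X_1$, so that $\gamma=d$. By~\eqref{eq:all}, every
heavy test has $\sigma_t\ge1-\epsilon$. There are three cases.
\begin{enumerate}
\item If $j\ge2$, the heavy tests contribute at least $2-2\epsilon$.
\item If $j=1$, the fringes of the light tests cover at least $x-qs$ elements,
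so $\sum p_t'\ge1$. By~\eqref{eq:light} the light tests contribute at least
$1-\epsilon$. So does the heavy test.
\item If $j=0$, then $\sum p_t\ge(x-s)/x\ge1/2$. The function $1-(1-p)^d$ is
concave, so~\eqref{eq:all} gives $\sigma_t\ge(1-\epsilon)p_t/\delta$. The total
is at least $(1-\epsilon)/(2\delta)\ge2$.
\end{enumerate}

Now suppose that $x>X_1$. By~\eqref{eq:all}, every heavy test has
$\sigma_t\ge1-(1-\delta)^\epsilon\ge\epsilon\delta$. If $j\ge b$, the heavy
tests contribute at least $2$. So assume $j<b$. Then~\eqref{eq:count} gives
$n_0\le\epsilon As\le\epsilon x$ and $n_1\le\epsilon Aks$. Two cases remain.
\begin{enumerate}
\setcounter{enumi}{3}
\item If $x\le X_2$, then $\gamma=1$. For light $t$, the first inequality
in~\eqref{eq:light} gives
$\sigma_t\ge p_t+p_t'(1-p_t-\epsilon)\ge(2-2\epsilon)p_t$. Since
$\sum p_t\ge1-\epsilon$, the total is at least $2-4\epsilon$.
\item If $x>X_2$, then also $n_1\le\epsilon x$. Hence
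$\sum p_t\ge(2x-2n_0-n_1)/x\ge2-3\epsilon$. By~\eqref{eq:light} the total is at
least $(1-\epsilon)(2-3\epsilon)\ge2-5\epsilon$.\qedhere
\end{enumerate}
\end{proof}

With unequal costs, we need one such potential for each scale of cost. We try
all powers of two $B\le2c(\cT)$ and return the cheapest result. For the
analysis, assume $\OPT\le B<2\,\OPT$. Let
$K=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For $k\in K$, define
\[
  \cT_k=\{t\in\cT: c(t)\le B/k\},\qquad
  \Psi_k(\cF)=\frac{A^d}{\max\{k,\,g-qs\}}
  \sum_{P\in\cP_{\cF\cup\cT_k}}\varphi_k(|P|),
\]
and let $\Psi=\sum_{k\in K}\Psi_k$. Thus $\Psi_k$ is evaluated as if the tests
of $\cT_k$ had been bought. The algorithm has two phases:
\begin{enumerate}
\item Starting from $\emptyset$, make $\epsilon$-greedy steps for $\Psi$. Using
an approximate value of $\Psi$, continue only when $\Psi\ge1/2$ and stop only
when $\Psi\le1$.
\item While a large piece exists, add the cheapest test that splits some large
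piece.
\end{enumerate}

\emph{Cost of the first phase.} Let $P$ be a piece of $\cF\cup\cT_k$. No test of
$\cT_k$ splits $P$, so $\cF^*\setminus\cT_k$ cuts $P$ into sets of size at most
$s$. This family has fewer than $k$ tests, because each costs more than $B/k$.
By Lemma~\ref{lem:twice}, each $\Psi_k$, and hence $\Psi$, satisfies the
condition of Lemma~\ref{lem:greedy} with $\rho=2-5\epsilon$.

Let $\nu=ns/g>1$. The third term in the definition of $w_k$ gives
$w_k(n)\le\max\{1,ks/g\}\,\nu^\epsilon$. Since $w_k$ is increasing,
\[
  \Psi_k(\emptyset)\le A^d\nu^\epsilon\cdot
  \frac{n\max\{1,ks/g\}}{\max\{k,\,g-qs\}}\le2qA^d\nu^{1+\epsilon}.
\]
Indeed, the fraction is at most $\nu$ if $ks\ge g$. If $ks<g$, it is at most
$2n/g\le2\nu$ when $g\ge2qs$, and at most $n\le2q\nu$ otherwise. By
Lemma~\ref{lem:greedy}, the cost of the first phase divided by $\OPT$ is at most
\[
  \frac{1+\epsilon}{2-5\epsilon}
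  \Bigl(1+\ln\bigl(4qA^d|K|\,\nu^{1+\epsilon}\bigr)\Bigr)
  \le\Bigl(\frac12+O(\epsilon)\Bigr)(\ln\nu+\ln\ln n)+O_{q,\epsilon}(1).
\]

\emph{Cost of the second phase.} Let $\cF$ be the family produced by the first
phase. Define the \emph{excess} of a family $\cF'$ as
$\ex(\cF')=\sum_{P\in\cP_{\cF'}}(|P|-g)^+$. We claim that
\begin{equation}\label{eq:excess}
  \ex(\cF\cup\cT_k)\le k\,\Psi_k(\cF)\qquad\text{for }k\in K.
\end{equation}
Since $w_k(g)=A^{-d}$, a large piece $P$ satisfies
$A^d\varphi_k(|P|)\ge|P|-qs\ge|P|-g$. This proves~\eqref{eq:excess} when
$k\ge g-qs$. When $k<g-qs$, one large piece would already give $\Psi_k(\cF)>1$,
so the excess is zero.

Every test added in the second phase decreases the excess by at least one, so at
most $n$ tests are added. Each costs at most $B$, because every large piece is
split by some test of $\cF^*$. Consider the first moment at which a test of cost
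greater than $B/k$ is chosen. The current family lies between $\cF$ and
$\cF\cup\cT_k$, and no test of $\cT_k$ splits any of its large pieces. These are
therefore pieces of $\cF\cup\cT_k$. By~\eqref{eq:excess}, at most $k\Psi_k(\cF)$
tests are added from that moment on. Grouping the tests by the cost intervals
$(B/k,2B/k]$, and counting the remaining ones at cost $B/n$ each, we bound the
cost of the second phase by
\[
  n\cdot\frac Bn+\sum_{k\in K}\frac{2B}k\cdot k\,\Psi_k(\cF)
  \le3B\le6\,\OPT.\qedhere
\]
\end{proof}

\section{Matching Lower Bounds}

Our instances contain the \emph{singleton test}
$\{\{h\},\cH\setminus\{h\}\}$ for every $h\in\cH$. This ensures that all pairs
can be separated. All tests, including these, have unit cost. We start with
constant parameters.

\begin{theorem}\label{thm:hardconst}
Fix a rational $f\in(0,1)$ and $\alpha,\beta\ge1$ with
$\beta<1+(1/f-1)e^{-\alpha}$. Unless $\mathrm{P}=\mathrm{NP}$, the \SF{} has no
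polynomial-time $(\alpha,\beta)$-approximation for this $f$, even with binary
tests of unit cost.
\end{theorem}
\begin{proof}
Choose $\epsilon>0$ with $(\beta-1)f/(1-f)\le\rho:=e^{-(1+\epsilon)\alpha}$.
Write $f=a/(a+u)$ for positive integers $a$ and $u$. Let $(U,\cS)$ be a
\textsc{Set Cover} instance with $N$ elements and optimum $k$. We use the
assumed algorithm to cover $U$ in rounds.

Let $V\subseteq U$ be the set of elements not yet covered. The hypotheses are
the pairs in $V\times[u]$, together with a \emph{core} of $a|V|=fn$ further
hypotheses. For $S\in\cS$ and $i\in[u]$, the test $t_{S,i}$ separates
$(S\cap V)\times\{i\}$ from the rest. If we use an optimal cover in each of the
$u$ copies of $V$, every piece is the core or lies inside one copy. Thus
$\OPT\le uk$.

The algorithm returns at most $\alpha uk$ tests. Suppose that $z$ of them are
singleton tests, and that the others leave $y$ pairs of $V\times[u]$ uncovered.
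The core and these pairs, except for at most $z$ hypotheses, lie in one piece.
So $y-z\le(\beta-1)fn\le\rho u|V|$. Replace each singleton test by a set
covering one more pair, as long as an uncovered pair exists. We obtain families
$\cC_1,\dots,\cC_u\subseteq\cS$ of total size at most $\alpha uk$, where $\cC_i$
leaves a fraction $\rho_i$ of $V$ uncovered and the mean of the $\rho_i$ is at
most $\rho$.

If some $\rho_i=0$, we finish with $\cC_i$. Otherwise, by the AM--GM inequality,
\[
  \sum_i\ln(1/\rho_i)\ge(1+\epsilon)\alpha u
  \ge\frac{1+\epsilon}k\sum_i|\cC_i| .
\]
Empty families contribute zero to both sums. Hence the nonempty family
maximizing $\ln(1/\rho_i)/|\cC_i|$ has
$|\cC_i|\le k\ln(1/\rho_i)/(1+\epsilon)$. We keep it and start the next round.
The logarithms telescope, so the final cover has at most
$k\ln N/(1+\epsilon)+\alpha uk$ sets. As $\alpha u$ is a constant,
Theorem~\ref{thm:ds} gives $\mathrm{P}=\mathrm{NP}$.
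\end{proof}

For growing parameters, let $q\in\{2,3,\dots\}\cup\{\infty\}$ and define
\[
  \Gamma_q=\begin{cases}
  \Lambda&\text{if }g<qs,\\[2pt]
  \min\bigl\{\Lambda,\ \tfrac12\ln(ns/g)\bigr\}&\text{if }g\ge qs.
  \end{cases}
\]
Call the functions $s(n)$ and $g(n)$ \emph{regular} for $q$ if they are
computable in time polynomial in $n$ and $\Gamma_q/\ln n$ tends to a positive
limit.

\begin{theorem}\label{thm:hardpoly}
Let $s(n)$ and $g(n)$ be regular for $q$, and let $\epsilon\in(0,1)$. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio
$(1-\epsilon)\Gamma_q$ for all large $n$ on instances with these sizes, unit
costs, and at most $q$ responses per test.
\end{theorem}
\begin{proof}
Let $(U,\cS)$ be a \textsc{Set Cover} instance with $N$ elements and optimum
$k$. By exhaustive search we may assume that $N$ is large and $k\ge4/\epsilon$.
Let $\lambda=\lim\Gamma_q/\ln n$. Fix a rational $\kappa$ with
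$1<\kappa\lambda<1+\epsilon/2$, and set $n=\lceil N^\kappa\rceil$ and
$L=\lceil\log_2n\rceil$. Then
\begin{equation}\label{eq:size}
  4NL\le e^{\Gamma_q}\le N^{1+\epsilon/2}.
\end{equation}

We place $u$ copies of $U$ in disjoint sets of hypotheses called \emph{rows},
and pad the instance to exactly $n$ hypotheses. Each row and each padding
hypothesis gets its own $L$-bit address, and $L$ binary \emph{address tests}
read these bits. Besides the address and singleton tests, there is a test
$t_{S,i}$ for each $S\in\cS$ and $i\in[u]$. It \emph{covers} the pairs $(e,i)$
with $e\in S$. We will ensure two properties:
\begin{enumerate}
\item[(a)] The address tests, together with any tests covering all of
$U\times[u]$, leave pieces of size at most $s$.
\item[(b)] A family with no large piece and with $z$ singleton tests leaves at
most $z+u$ pairs uncovered.
\end{enumerate}

\emph{The case $g<qs$.} Let $u=L$ and $D=g+1-s\le(q-1)s$. Represent each pair
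$(e,i)$ by a block of $D$ hypotheses, divided into at most $q-1$ parts of size
at most $s$, numbered from $1$. Let $r=\max\{1,\lfloor s/D\rfloor\}\ge s/(2D)$.
Group the blocks into $\lceil Nu/r\rceil$ rows of at most $r$ blocks, and add a
core of $s$ hypotheses to each row. By~\eqref{eq:size}, the number of hypotheses
used is at most
\[
  NuD+s\lceil Nu/r\rceil\le s+3NLD\le n .
\]
The test $t_{S,i}$ returns the part number on the blocks that it covers, and $0$
elsewhere.

If all pairs are covered, each core is separated from the blocks of its row.
Those blocks either have total size at most $s$, or form a single block that is
cut into its parts. This proves~(a). Now let a row contain $j\ge1$ uncovered
blocks and be hit by $z'$ singleton tests. It contains a piece of size at least
$s+jD-z'$. Since this is at most $g=s+D-1$, we get $z'\ge(j-1)D+1\ge j$. Summing
over the rows proves~(b).

\emph{The case $g\ge qs$.} Let $u=gL\lceil N/s\rceil$, and represent each pair
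$(e,i)$ by one hypothesis. Divide $U$ into $\lceil N/s\rceil$ groups of size at
most $s$. The rows are the sets $W\times[u]$, where $W$ is a group. The test
$t_{S,i}$ separates $S\times\{i\}$ from the rest. Since $g\ge2s$, we have
$e^\Lambda\le2n/g$. So~\eqref{eq:size} gives $n/g\ge2NL$ and $ns/g\ge16N^2L^2$,
and the number of hypotheses used is
\[
  Nu\le gL\,(N^2/s+N)\le n .
\]
If all pairs are covered, hypotheses from different copies are separated. Every
piece in a row then lies in some $W\times\{i\}$, which proves~(a). In each row,
the uncovered pairs that are not hit by singleton tests lie in one piece. Hence
at most $z+g\lceil N/s\rceil\le z+u$ pairs are uncovered, which proves~(b).

In both cases, (a) gives $\OPT\le uk+L\le u(k+1)$. Let $\cF$ be the family
returned by the assumed algorithm. Discard its address and singleton tests, and
cover each uncovered pair by one more set. By~(b), this covers all $u$ copies
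with at most $|\cF|+u$ sets. Some copy therefore receives a cover of size at
most
\[
  \frac{|\cF|}u+1\le(1-\epsilon)\Bigl(1+\frac\epsilon2\Bigr)(k+1)\ln N+1
  \le\Bigl(1-\frac\epsilon5\Bigr)k\ln N,
\]
where we used~\eqref{eq:size}, then $k\ge4/\epsilon$ and that $N$ is large.
Theorem~\ref{thm:ds} gives $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Putting Things Together}

Let $1<\beta<1/f$, $s=\lfloor fn\rfloor$ and $g=\lfloor\beta fn\rfloor$. The
fraction $(n-x)/(g+1-x)$ is non-decreasing for $x<g+1$, so
\[
  e^\Lambda\le\frac{n-fn}{g+1-fn}\le\frac{1-f}{(\beta-1)f}.
\]
For $\beta\ge1/f$ the empty family suffices. Theorems~\ref{thm:exact}
and~\ref{thm:hardconst} now give the whole trade-off for constant parameters.

\begin{corollary}\label{cor:const}
Assume $\mathrm{P}\ne\mathrm{NP}$, and fix a rational $f\in(0,1)$ and
$\alpha,\beta\ge1$. The \SF{} has a polynomial-time
$(\alpha,\beta)$-approximation for this $f$ if and only if
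\[
  \beta\ge1+(1/f-1)\,e^{-\alpha}.
\]
\end{corollary}

For growing parameters, we run the algorithm of Theorem~\ref{thm:entropy} and,
if $g\ge qs$, also that of Theorem~\ref{thm:half}, and return the cheaper
family. Theorem~\ref{thm:hardpoly} matches the result.

\begin{corollary}\label{cor:poly}
Fix $q\in\{2,3,\dots\}\cup\{\infty\}$, functions $s(n)$ and $g(n)$ regular for
$q$, and $\epsilon\in(0,1)$. For tests with at most $q$ responses and all large
$n$, the ratio $(1+\epsilon)\Gamma_q$ is achievable in polynomial time. The
ratio $(1-\epsilon)\Gamma_q$ is not, unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

Taking $s=\lfloor n^a\rfloor$ and $g=\lfloor\beta s\rfloor$ gives the table in
the introduction. For \textsc{Test Cover} we have $q=2$ and $s=1$. There the
threshold is asymptotically $\ln n$ for $g=1$, and $\frac12\ln(n/g)$ for every
regular choice of $g\ge2$.

There is also a consequence for decision trees. By~\cite[Theorem 1]{Szy}, an
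$(\alpha,\beta)$-approximation for $f=1/2$ with $\beta<2$ yields one tree with
worst-case ratio $\alpha\log_{2/\beta}n$ and, under the uniform distribution,
average-case ratio $2\alpha\log_{2/\beta}n$. With
$(\alpha,\beta)=(1,1+1/e)$ these are below $1.83\log_2n$ and $3.65\log_2n$,
which halves both constants of~\cite{Szy}.

\section{Conclusions}

We have determined how cost trades against piece size for the \SF{}. The answer
is exact for constant parameters, and sharp in the leading constant at
polynomial scales. For unrestricted tests it agrees with the trade-off for
partial covering. For tests with at most $q$ responses, it improves abruptly at
$\beta=q$ when the required pieces have size $n^a$ with $a<1/2$.

The proofs in Section~\ref{sec:general} use only that sizes are additive
integers. They therefore also apply to feasible instances with positive integer
weights on the hypotheses, with $n$ denoting the total weight. This gives a
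constant-factor bicriteria approximation for the weighted variant mentioned
in~\cite{Szy}.

Two ranges are not settled here. Our lower bounds do not cover parameters for
which $\Gamma_q=o(\ln n)$ while $f$ or $\beta$ varies with $n$. Also, the
additive term in Theorem~\ref{thm:half} grows with $q$, and we do not know how
the jump disappears when $q$ grows polynomially in $n$.

\end{document}
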